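# UNIQUE OPTIMAL POLICIES UNDER ALL MARKOV NOISE LAWS: A CONVERSE THEOREM WITH APPLICATIONS TO THE CONTROLLED LINDLEY'S RANDOM WALK

Claude

*Autonomous unpublished manuscript*

This paper asks when a discounted Markov decision process, not assumed to be convex, has a unique and continuous optimal policy. Firstly, control systems on Polish spaces are considered, with continuous data, a compact shock space, and an inf-compact, possibly unbounded cost subject to a growth condition. It is proved that the optimal stationary policy is unique under every Markov-modulated law of the shocks if and only if the system satisfies a strict midpoint inequality with a storage function, in which no probability law appears. Continuity of the policy in the state then follows. Secondly, explicit criteria are obtained for the controlled Lindley's random walk with a linear price on the input and a cost which is nondecreasing in the state and satisfies growth conditions. In dimension one, the optimal action sets are intervals under all Markov-modulated demands and bounded prices if and only if the cost becomes convex after adding a telescoping term of a specified form. For a cost $h(x)+k(a)$ and discount factor $\alpha$, the optimal policy is unique for every constant price and every bounded continuous density of i.i.d. demands if and only if $k$ is strictly convex and $h(x)+(\alpha^{-1/2}-1)^2\kappa x^2$ is convex. Here $\kappa$ is the largest number for which $k(a)-\kappa a^2$ is convex.

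*Keywords:* Berge's minimum theorem, discounted Markov decision process, uniqueness of the optimal policy, continuous optimal policy, nonconvex cost, Lindley's random walk

*Classification:* 90C40, 93E20, 49J35

## 1. INTRODUCTION

Let $X$ and $A$ be Polish spaces, and let $\alpha\in(0,1)$. Consider the problem of minimizing

$$E\sum_{t=0}^\infty \alpha^t c(x_t,a_t,s_t),\qquad\text{where } x_{t+1}=F(x_t,a_t,s_t),\quad a_t\in A(x_t), \tag{1}$$

and $\{s_t\}$ is an exogenous sequence of shocks. Let $f^*$ be an optimal stationary policy.

Montes-de-Oca and Lemus-Rodríguez [12] extended Berge's Minimum Theorem [1] to unbounded problems. They deduced that, under suitable regularity assumptions, $f^*$ is continuous provided that it is unique. A more general minimum theorem was later obtained by Feinberg, Kasyanov and Zadoianchuk [3]. These results do not require convexity, and the nonconvex case is a main motivation of [12]. However, uniqueness is a hypothesis on the unknown solution, and in both control examples of [12] it is verified through convexity. This leaves open which systems have a unique optimal policy, and how far from convex they can be.

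Sufficient conditions for uniqueness are given in [2]. Two of them rest on convexity and the third on stochastic order. Lipschitz minimizers for linear-convex systems are obtained in [6]. In [10] and [14] uniqueness is achieved by perturbing the model. None of these works provides a necessary condition.

The usual convexity arguments prove uniqueness for all laws of the shocks simultaneously. The first part of this paper characterizes that property. Under continuity, compactness and growth assumptions (Assumption 4.1), Theorem 4.1 states that $f^*$ is unique for every Markov-modulated law of $\{s_t\}$ *if and only if* the system has a strict *convexity certificate*. Such a certificate is a function of three states satisfying a one-step midpoint inequality which involves only $F$, $c$, $\alpha$ and the constraints. No linear structure is assumed, and the proof constructs the midpoints. Theorem 4.2 shows that the mere existence of continuous optimal policies, for all weakly continuous modulations, already forces a certificate, possibly not strict.

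Converse results are known for static problems. Uniqueness under all linear perturbations forces convexity (see [16] and its references), and Ricceri [15] proved that uniqueness of minimizers forces a minimax equality. A variant of his result is the static ingredient here. The step to dynamic problems consists of treating the continuation value as part of the random parameter, and proving that the value functions of all shock laws form a compact set which the optimality equation regenerates. The certificate borrows its form from the storage functions of Willems [17] and the concavity function of Korevaar [8].

The second part of the paper treats the model used in [12], the controlled Lindley's random walk $x_{t+1}=[x_t+a_t-\xi_t]^+$, with cost $c_0(x,a)-pa$. Here $c_0$ is nondecreasing in $x$ and satisfies growth conditions, and both the demand $\xi$ and the price $p$ are allowed to vary. In dimension one, Theorem 5.1 determines all costs whose optimal action sets are intervals under every modulation. They are exactly those for which

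$$c_0(x,a)+\Gamma(x)-\alpha\Gamma(x+a)$$

is convex for some $\Gamma$ with a nonnegative nondecreasing second derivative. Theorem 5.2 concerns separable costs in any dimension, under a condition on increments which is automatic in dimension one. There, i.i.d. demands and constant prices already decide uniqueness, and the admissible concavity of the holding cost is given by the exact factor $(\alpha^{-1/2}-1)^2$. No differentiability of the costs is assumed.

Adding a telescoping term to a cost is a classical device (see [13] for Markov decision processes). It is also known from deterministic continuous-time models that some nonconvex problems have continuous policies, and that this is related to the linearization at steady states [4]. The main contribution of the second part is the necessity of the stated conditions.

Section 2 collects three lemmas, and Section 3 proves the static result. Section 4 contains the general characterization, and Section 5 the results on Lindley's random walk. After the conclusions, two appendixes supply the remaining proofs.

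## 2. PRELIMINARIES

For a Borel space $Y$, $\mathcal P(Y)$ denotes the set of probability measures on $Y$ with the weak topology. For any set $Y$, $\mathcal P_0(Y)$ denotes the set of finitely supported probabilities. A function is *inf-compact* if all its sublevel sets are compact. Multifunctions have nonempty values, and l.s.c. stands for lower semicontinuous.

**Lemma 2.1.** Let $\gamma$ be an l.s.c. multifunction between Borel spaces $Y$ and $A$, and let $G$ be a continuous real function on its graph. Suppose that $\{(y,a):y\in K,\ a\in\gamma(y),\ G(y,a)\le r\}$ is compact for all compact $K\subset Y$ and $r\in\mathbb R$. Then:

(a) $G^*(y):=\min_{a\in\gamma(y)}G(y,a)$ is attained and continuous, and the sets $\gamma^*(y)$ of minimizers are compact and admit a Borel selector.

(b) If $y_n\to y$ and $a_n\in\gamma^*(y_n)$, then a subsequence of $\{a_n\}$ converges to a point of $\gamma^*(y)$. In particular, a selector of $\gamma^*$ is continuous at every $y$ where $\gamma^*(y)$ is a singleton.

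*Proof.* Part (a) is contained in Theorems 3.1, 3.3 and 4.1 of [3]. For (b), use the hypothesis with $K=\{y_n\}\cup\{y\}$, and the continuity of $G$ and $G^*$. □

The next fact is well known (compare [16]).

**Lemma 2.2.** Let $\varphi:[0,\infty)\to\mathbb R$ be continuous, with $\varphi(a)/a\to\infty$ as $a\to\infty$. Suppose that the set $M(p)$ of minimizers of $\varphi(a)-pa$ is an interval for each $p\in\mathbb R$. Then every $a>0$ belongs to some $M(p)$, and $\varphi$ is convex. If each $M(p)$ is a singleton, then $\varphi$ is strictly convex.

*Proof.* Fix $a>0$. The sets $\{p:M(p)\cap[0,a]\ne\emptyset\}$ and $\{p:M(p)\cap[a,\infty)\neq\emptyset\}$ cover $\mathbb R$, and they are closed by Lemma 2.1. The first contains all sufficiently negative $p$, and the second all sufficiently large $p$. Hence they have a common point $p$, and $a\in M(p)$. Thus $\varphi$ has a supporting line at each $a>0$, and it is convex. If it were affine with slope $p$ on an interval, that interval would lie in $M(p)$. □

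**Lemma 2.3.** Let $\mathcal W$ be a nonempty family of continuous functions on $(0,\infty)$. Suppose that there is a continuous $\varphi$ such that $\varphi+W$ is convex for all $W\in\mathcal W$. Then there is a continuous $\Gamma$ on $(0,\infty)$ such that, for every open interval $I\subset(0,\infty)$ and continuous $\ell:I\to\mathbb R$,

$$\ell+W\text{ is convex on }I\text{ for all }W\in\mathcal W\iff \ell-\Gamma\text{ is convex on }I. \tag{2}$$

*Proof.* The distributional derivatives $\mu_W:=(\varphi+W)''$ are nonnegative Radon measures. Let $\mu$ be their greatest lower bound in the lattice of such measures. Take a convex $\Psi$ with $\Psi''=\mu$, and put $\Gamma:=\varphi-\Psi$.

With $\nu:=(\varphi-\ell)''$, the left side of (2) says that $\nu\le\mu_W$ on $I$ for all $W$, and the right side says that $\nu\le\mu$ on $I$. The latter clearly implies the former. Conversely, the former implies that $\nu$ is a signed Radon measure on $I$ whose positive part, extended by zero, lies below every $\mu_W$, and hence below $\mu$. □

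## 3. A CONVERSE MINIMUM THEOREM

Let $B$ be a nonempty Borel space and $\Theta$ a nonempty set. Let $g:B\times\Theta\to[0,\infty)$ be such that each $g(\cdot,\theta)$ is continuous and inf-compact. For $m\in\mathcal P_0(\Theta)$, write $G(b,m):=\int g(b,\theta)\,m(d\theta)$.

**The Selection Condition (SC).** For all $m_0,m_1\in\mathcal P_0(\Theta)$ there is a continuous $b:[0,1]\to B$ such that $b(t)$ minimizes $G(\cdot,(1-t)m_0+tm_1)$ for every $t$.

**Remark 3.1.** By Lemma 2.1, the SC holds if every $G(\cdot,m)$ has a unique minimizer. In that case the next theorem follows from Theorem 3.2 of Ricceri [15]. A related fact for continuous proper loss functions appears in [18].

**Theorem 3.1.** Suppose that the SC holds. Let $y:\Theta\to\mathbb R$ satisfy

$$\min_{b\in B}G(b,m)\le\int y\,dm,\qquad m\in\mathcal P_0(\Theta).$$

Then there is $b^*\in B$ such that $g(b^*,\theta)\le y(\theta)$ for all $\theta\in\Theta$.

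*Proof.* The sets $\{b:g(b,\theta)\le y(\theta)+\varepsilon\}$, with $\theta\in\Theta$ and $\varepsilon>0$, are compact. It is therefore enough to prove that they have the finite intersection property.

Fix $\varepsilon>0$ and distinct $\theta_1,\dots,\theta_n$. Put $u_i(b):=g(b,\theta_i)-y(\theta_i)$. For $m$ in the unit simplex of $\mathbb R^n$, put $\psi(m):=\min_b m\cdot u(b)$. This function is upper semicontinuous, bounded below and nonpositive. Consequently

$$\psi(m)+\frac{\varepsilon}{n}\sum_{j=1}^n\log m_j \tag{3}$$

attains its maximum at a point $m^*$ with positive coordinates. Let $b^*$ minimize $m^*\cdot u(b)$.

Fix $i$, and let $r:=\mathbf 1_i-m^*$, where $\mathbf 1_i$ is the $i$th unit vector. For $t$ in a neighborhood of $0$, the SC gives a continuous minimizer $b(t)$ corresponding to $m^*+tr$. Then

$$t\,r\cdot u(b(t))\le\psi(m^*+tr)-\psi(m^*)\le t\,r\cdot u(b^*).$$

Dividing by $t$ and letting $t\to0$ from both sides gives $r\cdot u(b(0))=r\cdot u(b^*)$. Hence $t\mapsto\psi(m^*+tr)$ is differentiable at $0$, with derivative $u_i(b^*)-\psi(m^*)$. The first order condition for (3) now yields

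$$u_i(b^*)=\psi(m^*)+\varepsilon-\frac{\varepsilon}{nm_i^*}\le\varepsilon .$$

Since $b^*$ does not depend on $i$, the proof is complete. □

## 4. DISCOUNTED MARKOV DECISION PROCESSES

**Control System.** Let $X$ and $A$ be Polish spaces, and let $S$ be a compact metric space of shocks. Let $A(x)\subset A$ be the nonempty set of admissible actions at $x$, and put $\mathbb K:=\{(x,a):a\in A(x)\}$. The dynamics is $F:\mathbb K\times S\to X$, the cost is $c:\mathbb K\times S\to[0,\infty)$, and $\alpha\in(0,1)$ is fixed.

**Assumption 4.1.**

(a) The multifunction $x\to A(x)$ is l.s.c., and $F$ and $c$ are continuous.

(b) The function $(x,a)\mapsto\min_s c(x,a,s)$ is inf-compact on $\mathbb K$, jointly in $(x,a)$.

(c) There are a continuous $w:X\to(0,\infty)$ and $\delta\in(0,1)$ such that $\delta w(x)\le c(x,a,s)$ on $\mathbb K\times S$, and for every $x$ there is $a\in A(x)$ with

$$c(x,a,s)+\alpha w(F(x,a,s))\le w(x),\qquad s\in S.$$

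Part (b) plays the role of the Moment Condition of [12]. If $\mathbb K$ is compact and (a) holds, then (b) and (c) hold after adding $1$ to $c$. Unbounded demands will be handled in Section 5 by compactifying $S$. Assumption 4.1 is in force throughout this section.

**Environments.** An *environment* consists of a Borel space $E$ and a stochastic kernel $q$ on $S\times E$ given $E$. At time $t$ the controller observes $(x_t,e_t)$ and chooses $a_t$. Then $(s_t,e_{t+1})$ is drawn from $q(\cdot|e_t)$, and $x_{t+1}=F(x_t,a_t,s_t)$. When $E$ is a single point, the shocks are i.i.d. An environment is *Feller* if $e\mapsto q(\cdot|e)$ is weakly continuous. It is *finite* if $E$ is finite and each $q(\cdot|e)$ has finite support.

**Policies and Optimality Criterion.** Each environment defines a discounted Markov decision process on $X\times E$ with objective (1) (see [5]). Its optimal value at $(x,e)$ is denoted by $v_e(x)$. A stationary policy is a Borel function $f$ with $f(x,e)\in A(x)$, and it is *optimal* if it attains $v_e(x)$ from every $(x,e)$. Uniqueness always refers to stationary policies.

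Let $\mathbb B:=\{v\in C(X):0\le v\le w\}$, with the topology of uniform convergence on compact sets. For $(x,a)\in\mathbb K$, $\theta=(s,v)\in S\times\mathbb B$ and $m\in\mathcal P(S\times\mathbb B)$, define

$$g(x,a,\theta):=c(x,a,s)+\alpha v(F(x,a,s)),$$

$$G(x,a,m):=\int g(x,a,\theta)\,m(d\theta),\qquad Tm(x):=\min_{a\in A(x)}G(x,a,m).$$

Let $\mathcal V$ be the set of the functions $v_e$ obtained from all states of all environments, and let $\mathcal V_0$ be the subset obtained from finite environments. The following lemma is proved in Appendix A.

**Lemma 4.1.**

(a) Lemma 2.1 applies to $G$ with parameter $(x,m)$, and $T:\mathcal P(S\times\mathbb B)\to\mathbb B$ is continuous.

(b) In each environment, $e\mapsto v_e$ is the only Borel map from $E$ to $\mathbb B$ which solves the *Optimality Equation*

$$v_e=Tm_e,\qquad m_e:=\text{the image of }q(\cdot|e)\text{ under }(s,e')\mapsto(s,v_{e'}). \tag{4}$$

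The value iteration functions $v^n_e$, with $v^0_e=0$, satisfy $0\le v_e-v_e^n\le(1-\delta)^nw$. Optimal stationary policies exist, and they are exactly the Borel selectors of the sets $A^*(x,e)$ of minimizers of $G(x,\cdot,m_e)$. In a Feller environment, $e\mapsto m_e$ is continuous.

(c) $\mathcal V$ is compact, and every $m\in\mathcal P(S\times\mathcal V)$ equals $m_e$ for a state $e$ of some environment. In particular, $Tm\in\mathcal V$.

(d) Every $m\in\mathcal P_0(S\times\mathcal V_0)$ equals $m_e$ for a state $e$ of some finite environment. In particular, $Tm\in\mathcal V_0$. Given two such measures $m,m'$, there is a Feller environment containing $[0,1]$ in which $m_t=(1-t)m+tm'$ for $t\in[0,1]$.

A selector can be changed at a single point. Thus the optimal policy is unique if and only if all the sets $A^*(x,e)$ are singletons.

**Convexity Certificates.** For $D:X^3\to(-\infty,\infty]$ and $(x,a),(x',a'),(z,b)\in\mathbb K$, put

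$$\begin{aligned}\Lambda_D(x,a;x',a';z,b):=\sup_{s\in S}\Big[&c(z,b,s)-\tfrac12c(x,a,s)-\tfrac12c(x',a',s)\\&+\alpha D\big(F(x,a,s),F(x',a',s),F(z,b,s)\big)\Big].\end{aligned}$$

**Definition 4.1.** $D$ is a *convexity certificate* if:

(i) $D(x,x,x)=0$ and $D(x,x',z)\ge-C(w(x)+w(x'))$ for all $x,x',z$ and some constant $C\ge0$;

(ii) for all $(x,a),(x',a')\in\mathbb K$ and $z\in X$ there is $b\in A(z)$ with $\Lambda_D(x,a;x',a';z,b)\le D(x,x',z)$.

The certificate is *strict* if, in addition,

(iii) for all $x\in X$ and distinct $a,a'\in A(x)$ there is $b\in A(x)$ with $\Lambda_D(x,a;x,a';x,b)<0$.

**Remark 4.1.** The number $D(x,x',z)$ is an allowance for using $z$ as a midpoint of $x$ and $x'$. Suppose that $\mathbb K$ is convex, $F$ is affine in $(x,a)$, and $c$ is convex in $(x,a)$ and strictly convex in $a$. Then the function equal to $0$ for $z=(x+x')/2$ and to $+\infty$ elsewhere is a strict certificate, with $b=(a+a')/2$. Certificates for nonconvex costs appear in Section 5.

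**Lemma 4.2.** If $D$ is a convexity certificate, then in every environment

$$v_e(z)\le\tfrac12v_e(x)+\tfrac12v_e(x')+D(x,x',z), \tag{5}$$

$$G(z,b,m_e)\le\tfrac12G(x,a,m_e)+\tfrac12G(x',a',m_e)+\Lambda_D(x,a;x',a';z,b). \tag{6}$$

*Proof.* Let $f$ be an optimal stationary policy, and let $r_n(x,e):=\alpha^nE^f_{x,e}w(x_n)$. By Assumption 4.1(c), $\delta\sum_nr_n(x,e)\le v_e(x)<\infty$, so $r_n(x,e)\to0$. For (5) it is thus enough to prove

$$v^n_e(z)\le\tfrac12v_e(x)+\tfrac12v_e(x')+D(x,x',z)+C\big(r_n(x,e)+r_n(x',e)\big). \tag{7}$$

For $n=0$ this follows from (i). Assume (7) for $n$, and let $D(x,x',z)<\infty$. Take $a=f(x,e)$, $a'=f(x',e)$, and $b$ as in (ii). Denote by $x_1,x_1',z_1$ the three successor states under a shock $s$. By (7) and (ii), for all $(s,e')$,

$$\begin{aligned}c(z,b,s)+\alpha v^n_{e'}(z_1)\le{}&\tfrac12g(x,a,(s,v_{e'}))+\tfrac12g(x',a',(s,v_{e'}))\\&+D(x,x',z)+\alpha C\big(r_n(x_1,e')+r_n(x_1',e')\big).\end{aligned}$$

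Integration with respect to $q(\cdot|e)$ gives (7) for $n+1$. No measurability of $D$ is needed in this step. Finally, (6) follows by applying (5) to the successor states and integrating. □

The main result can now be stated.

**Theorem 4.1.** Under Assumption 4.1, the following are equivalent:

(a) the optimal stationary policy is unique in every environment;

(b) the system has a strict convexity certificate.

In that case the functions $f^*(\cdot,e)$, taken over all states of all environments, are equicontinuous. In every Feller environment, $f^*$ is jointly continuous.

*Proof.* Suppose (b). If $a\neq a'$ both belonged to $A^*(x,e)$, then (iii) and (6) would give an action $b$ with $G(x,b,m_e)<Tm_e(x)$, which is impossible. Hence (a) holds.

Suppose (a). By Lemma 4.1(c), $G(z,\cdot,m)$ has a unique minimizer $\phi(z,m)$ for all $z\in X$ and $m\in\mathcal P(S\times\mathcal V)$. Thus, for each $z$, the SC holds for $g(z,\cdot,\cdot)$ with $B=A(z)$ and $\Theta=S\times\mathcal V$. Define

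$$D(x,x',z):=\sup_{v\in\mathcal V}\big[v(z)-\tfrac12v(x)-\tfrac12v(x')\big]. \tag{8}$$

Since $\mathcal V\subset\mathbb B$, this function is finite and satisfies (i).

To prove (ii), fix $(x,a)$, $(x',a')$ and $z$, and put

$$y(\theta):=\tfrac12g(x,a,\theta)+\tfrac12g(x',a',\theta)+D(x,x',z).$$

For every $m\in\mathcal P_0(\Theta)$ the function $Tm$ belongs to $\mathcal V$. Therefore

$$\min_{b\in A(z)}G(z,b,m)=Tm(z)\le\tfrac12Tm(x)+\tfrac12Tm(x')+D(x,x',z)\le\int y\,dm.$$

By Theorem 3.1 there is a single $b\in A(z)$ such that $g(z,b,(s,v))\le y(s,v)$ for all $s\in S$ and $v\in\mathcal V$. With the successor states denoted as before, this reads

$$c(z,b,s)-\tfrac12c(x,a,s)-\tfrac12c(x',a',s)+\alpha\big[v(z_1)-\tfrac12v(x_1)-\tfrac12v(x_1')\big]\le D(x,x',z).$$

Taking the supremum over $v$, and then over $s$, gives (ii).

To prove (iii), fix $x$ and distinct $a,a'\in A(x)$. The function

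$$m\mapsto\tfrac12G(x,a,m)+\tfrac12G(x,a',m)-Tm(x)$$

is continuous on the compact set $\mathcal P(S\times\mathcal V)$, and it is positive because minimizers are unique. So it has a minimum $\rho>0$. Apply Theorem 3.1 with $z=x$ and $y=\frac12g(x,a,\cdot)+\frac12g(x,a',\cdot)-\rho$. The same two suprema give $\Lambda_D(x,a;x,a';x,b)\le-\rho$ for some $b$. Hence (b) holds.

Finally, $f^*(x,e)=\phi(x,m_e)$, and $\phi$ is continuous on $X\times\mathcal P(S\times\mathcal V)$ by Lemma 2.1. The last two assertions follow from the compactness of $\mathcal P(S\times\mathcal V)$ and from Lemma 4.1(b). □

**Theorem 4.2.** Under Assumption 4.1, suppose that one of the following holds:

(a) every finite environment has a unique optimal stationary policy;

(b) every Feller environment has a jointly continuous optimal stationary policy.

Then the system has a convexity certificate.

*Proof.* By Lemma 4.1(d), either hypothesis gives the SC for $g(z,\cdot,\cdot)$ with $\Theta=S\times\mathcal V_0$. The same lemma gives $Tm\in\mathcal V_0$ for $m\in\mathcal P_0(\Theta)$. Define $D$ by (8) with $\mathcal V_0$ in place of $\mathcal V$. The proofs of (i) and (ii) apply without change. □

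**Remark 4.2.** Theorem 4.1 becomes false if only i.i.d. shocks are considered. Take $S=\{0,1\}$ and a finite system with a single decision, made initially, between two actions. Let the state record this decision and the first two shocks. Choose positive costs so that the second action costs more than the first by $1,1,2,-1$ when these shocks are $00,11,01,10$, respectively. Under i.i.d. shocks the first action is always strictly better. Under an environment producing $00$ and $10$ with probability $1/2$ each, both actions are optimal.

## 5. THE CONTROLLED LINDLEY'S RANDOM WALK

Let $X=A=A(x)=[0,\infty)^d$. Order and positive parts are understood coordinatewise. The dynamics and the cost are

$$x_{t+1}=[x_t+a_t-\xi_t]^+,\qquad c_0(x_t,a_t)-p_t\cdot a_t. \tag{9}$$

The shock consists of a demand $\xi_t\in[0,\infty)^d$ and a price $p_t\in\mathbb R^d$. In this section, each environment is required to have bounded prices. Demands may be unbounded. Up to an additive constant, Example 5.1 of [12] is the case $d=1$, $c_0(x,a)=x+a^2$, $p_t=2$. The proofs for this section are given in Appendix B.

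**Assumption 5.1.** The function $c_0$ is continuous, nonnegative, and nondecreasing in $x$. Moreover, $c_0(x,0)\to\infty$ as $|x|\to\infty$, $c_0(0,a)/|a|\to\infty$ as $|a|\to\infty$, and $c_0(x,0)\le C_0(1+c_0(x,a))$ for some constant $C_0$.

**Definition 5.1.** A *gauge* is a function

$$\Gamma(x)=\sum_{i=1}^d\int_0^{x_i}(x_i-u)\lambda_i(u)\,du,$$

where each $\lambda_i:[0,\infty)\to[0,\infty)$ is nondecreasing. For a gauge $\Gamma$, put

$$c_\Gamma(x,a):=c_0(x,a)+\Gamma(x)-\alpha\Gamma(x+a).$$

**Lemma 5.1.** Let Assumption 5.1 hold.

(a) For each $L>0$, Assumption 4.1 holds with $S=[0,\infty]^d\times[-L,L]^d$, after adding a constant to the cost. All value functions are nondecreasing in $x$.

(b) If $c_\Gamma$ is convex for some gauge $\Gamma$, then there is a convexity certificate, and the sets $A^*(x,e)$ are convex in every environment. If $c_\Gamma$ is also strictly convex in $a$, the certificate is strict.

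In dimension one this construction accounts for all cases.

**Theorem 5.1.** Let $d=1$ and let Assumption 5.1 hold. The following are equivalent:

(a) in every finite environment, all the sets $A^*(x,e)$ are intervals (possibly single points);

(b) $c_\Gamma$ is convex for some gauge $\Gamma$;

(c) in every environment, all the sets $A^*(x,e)$ are intervals.

In particular, (b) is necessary for uniqueness in all finite environments. If (b) holds with $c_\Gamma$ strictly convex in $a$, then in every environment the optimal policy is unique and continuous in $x$.

**Example 5.1.** Let $c_0(x,a)=h(x)+\ell(x+a)$, where $h$ and $\ell$ are nonnegative nondecreasing $C^2$ functions and $\ell(y)/y\to\infty$. Then $c_\Gamma$ is convex exactly when $h+\Gamma$ and $\ell-\alpha\Gamma$ are convex. Hence (b) is equivalent to

$$\ell''(y)\ge\alpha\max\{0,-h''(x)\}\qquad\text{whenever }0\le x\le y.$$

If $h''$ is unbounded below, no quadratic gauge can be used.

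For separable costs there is a closed form, and i.i.d. demands suffice.

**Assumption 5.2.** The cost is $c_0(x,a)=h(x)+\sum_{i=1}^dk_i(a_i)$, with $h$ and $k_i$ continuous and nonnegative. The function $h$ is nondecreasing, $h(x)\to\infty$ as $|x|\to\infty$, and $k_i(u)/u\to\infty$ as $u\to\infty$. For all $i$ and $N>0$,

$$H_{i,N}:=\sup\{h(x+t\mathbf 1_i)-h(x):x\in X,\ t\ge0,\ x_i+t\le N\}<\infty. \tag{10}$$

This implies Assumption 5.1. Condition (10) is automatic if $d=1$. In any dimension it holds when $h$ is a Lipschitz function plus a sum of continuous functions of single coordinates. When $k_i$ is convex, put

$$\kappa_i:=\max\{\kappa\ge0:k_i(u)-\kappa u^2\text{ is convex}\},\qquad\eta:=(\alpha^{-1/2}-1)^2.$$

The *model $(p,\Delta)$* is (9) with a constant price $p\in\mathbb R^d$ and i.i.d. demands having a bounded continuous density $\Delta$.

**Theorem 5.2.** Under Assumption 5.2, the following are equivalent:

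(a) every model $(p,\Delta)$ has a unique optimal stationary policy;

(b) each $k_i$ is strictly convex, and every model $(p,\Delta)$ has a continuous optimal stationary policy;

(c) each $k_i$ is strictly convex, and

$$h(x)+\eta\sum_{i=1}^d\kappa_ix_i^2\quad\text{is convex}; \tag{11}$$

(d) in every environment, the optimal stationary policy is unique and continuous in $x$.

**Corollary 5.1.** Let Assumption 5.2 hold.

(a) The statements of Theorem 5.2 hold for all $\alpha\in(0,1)$ if and only if $h$ is convex and each $k_i$ is strictly convex.

(b) If $d=1$ and they hold for a given $\alpha$, then in every environment, for $x<x'$,

$$-1\le\frac{f^*(x',e)-f^*(x,e)}{x'-x}\le\alpha^{-1/2}-1.$$

**Example 5.2.** Let $d=1$ and $c_0(x,a)=\vartheta\log(1+x)+a^2$, with $\vartheta>0$. This cost is strictly concave in the state. Every model $(p,\Delta)$ has a unique and continuous optimal policy if and only if

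$$\alpha\le\big(1+\sqrt{\vartheta/2}\,\big)^{-2}.$$

For any larger $\alpha$, some model $(p,\Delta)$ has no continuous optimal stationary policy. For $c_0(x,a)=x^{1/3}+a^2$, such a model exists for every $\alpha$.

## 6. CONCLUSIONS

Berge's Theorem gives continuity of a unique optimal policy without assuming convexity. Under Assumption 4.1, however, uniqueness for all Markov-modulated shocks is itself a convexity property, in the sense of Definition 4.1. For Lindley's random walk this property admits nonconvex costs, and for separable costs the admissible nonconvexity is known exactly. It is of order $(1-\alpha)^2$ as $\alpha\to1$.

These results concern classes of shock laws. They do not characterize uniqueness for one fixed law, which may hold without any certificate. An explicit counterpart of Theorem 5.1 for nonseparable costs in dimension $d\ge2$ is not obtained here.

## APPENDIX A: PROOF OF LEMMA 4.1

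(a) The closed set $\{w\le r\}$ is contained in the projection of the compact set $\{\min_sc\le r\}$. Hence $X$ is locally compact and $\sigma$-compact, $\mathbb B$ is Polish, and $(x,v)\mapsto v(x)$ is continuous. Thus $g$ is continuous, and it is bounded when $(x,a)$ ranges over a compact set. If $(x_n,a_n,m_n)\to(x,a,m)$, then the products of the point masses at $(x_n,a_n)$ with $m_n$ converge weakly. Therefore $G$ is continuous.

The inequality $G(x,a,m)\ge\min_sc(x,a,s)$ gives the compactness required in Lemma 2.1. So $Tm(x)$ is jointly continuous. By Assumption 4.1(c), $0\le Tm\le w$, and (a) follows.

(b) For a Borel map $u:E\to\mathbb B$, let $(\mathcal Tu)_e$ be the result of applying $T$ to the image of $q(\cdot|e)$ under $(s,e')\mapsto(s,u_{e'})$. The operator $\mathcal T$ is monotone and preserves Borel maps. In a Feller environment it also preserves continuous maps.

The following estimate is of the type used in [11]. If $u\ge(1-\varepsilon)u'$ with $\varepsilon\in[0,1]$, then $c\ge\delta w$ and $\mathcal Tu'\le w$ give

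$$\mathcal Tu\ge\varepsilon\delta w+(1-\varepsilon)\mathcal Tu'\ge\big(1-(1-\delta)\varepsilon\big)\mathcal Tu'.$$

Start with $u=0$ and $\varepsilon=1$, and write $v^n=\mathcal T^n0$. For every $u'$ it results that

$$0\le\mathcal T^nu'-v^n\le(1-\delta)^nw. \tag{12}$$

Taking $u'=v^j$ shows that $v^n_e$ converges in $\mathbb B$, uniformly in $e$, to some $\hat v_e$. By (a), $\hat v$ is a fixed point of $\mathcal T$, and by (12) it is the only one. It is continuous in $e$ in the Feller case.

Since $v^n$ is the optimal $n$-stage cost and $c\ge0$, one has $\hat v_e\le v_e$. Lemma 2.1 gives a Borel selector $f$ of the minimizers in $\hat v=\mathcal T\hat v$. For any such $f$, iteration of this equation shows that the cost of $f$ is at most $\hat v$. Hence $\hat v_e=v_e$ and $f$ is optimal. Conversely, if $f$ is optimal, conditioning on the first step gives $v_e(x)=G(x,f(x,e),m_e)$. In the Feller case, the continuity of $m_e$ follows from that of $v_e$ and $q$.

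(c) Put $\mathbb B_0:=\{0\}$ and $\mathbb B_{n+1}:=T(\mathcal P(S\times\mathbb B_n))$. These sets are compact by (a), and $v_e^n\in\mathbb B_n$ in every environment. By (12), $\mathcal V$ is totally bounded, so its closure $\mathcal C$ is compact.

Let $E:=\mathcal P(S\times\mathcal C)$. By (4), the compact set $T(E)$ contains $\mathcal V$, and hence $\mathcal C$. A continuous surjection between compact metric spaces has a Borel right inverse (by the Kuratowski–Ryll-Nardzewski selection theorem, see [7]). So there is a Borel $\sigma:\mathcal C\to E$ with $T\sigma(v)=v$.

For $m\in E$, let $q(\cdot|m)$ be the image of $m$ under $(s,v)\mapsto(s,\sigma(v))$. The image of $q(\cdot|m)$ under $(s,m')\mapsto(s,Tm')$ is $m$ itself. Thus $m\mapsto Tm$ solves (4) in the environment $(E,q)$. By (b), at the state $e=m$ one has $v_e=Tm$ and $m_e=m$. Consequently $\mathcal C\subset T(E)\subset\mathcal V$, which proves (c).

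(d) For each $v$ occurring in the support of $m$ or $m'$, choose a finite environment with a state $e_v$ whose value function is $v$. Take the disjoint union of these environments. Add a state from which $(s,e_v)$ is drawn with probability $m(\{(s,v)\})$. This proves the first assertion. For the second, add instead a disjoint copy of $[0,1]$, and use $(1-t)m+tm'$ at the state $t$. □

## APPENDIX B: PROOFS RELATED TO SECTION 5

**Proof of Lemma 5.1.** (a) The dynamics extends continuously to infinite demands. Choose $K_L>0$ so that $c:=c_0-p\cdot a+K_L\ge(1+c_0)/2$ for $p\in[-L,L]^d$. Since $c_0(x,a)\ge c_0(0,a)$ and $1+c_0(x,a)\ge c_0(x,0)/C_0$, Assumption 4.1(b) holds. Assumption 4.1(c) holds with the action $a=0$ and

$$w(x):=\frac{c_0(x,0)+K_L}{1-\alpha}.$$

Monotonicity follows by value iteration. The constant $K_L$ only shifts the value functions, and it is omitted from now on.

(b) A bar will denote a midpoint, so that $\bar x=(x+x')/2$. Put

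$$J(x,x'):=\tfrac12\Gamma(x)+\tfrac12\Gamma(x')-\Gamma(\bar x)\ge0.$$

Let $D(x,x',z):=J(x,x')$ if $z\le\bar x$, and $D(x,x',z):=+\infty$ otherwise. Then (i) holds.

Let $z\le\bar x$ and take $b=\bar a$. Write $y=x+a$ and $y'=x'+a'$. For any demand $\xi$, the successor states satisfy

$$z_1\le[\bar y-\xi]^+\le\bar x_1 .$$

The function $y\mapsto\Gamma(y)-\Gamma([y-\xi]^+)$ is convex. Indeed, its $i$th summand has a locally Lipschitz derivative, and its second derivative is almost everywhere $\lambda_i(y_i)$ for $y_i<\xi_i$ and $\lambda_i(y_i)-\lambda_i(y_i-\xi_i)$ for $y_i>\xi_i$. As $\Gamma$ is also nondecreasing,

$$D(x_1,x_1',z_1)=J(x_1,x_1')\le\tfrac12\Gamma(x_1)+\tfrac12\Gamma(x_1')-\Gamma([\bar y-\xi]^+)\le J(y,y'). \tag{13}$$

The price terms cancel, and $c_0(z,\bar a)\le c_0(\bar x,\bar a)$. Therefore

$$\Lambda_D(x,a;x',a';z,\bar a)\le J(x,x')+\big[c_\Gamma(\bar x,\bar a)-\tfrac12c_\Gamma(x,a)-\tfrac12c_\Gamma(x',a')\big].$$

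This gives (ii), and it gives (iii) when $c_\Gamma$ is strictly convex in $a$. By (6) with $x=x'=z$, the midpoint of two optimal actions is optimal. Since $A^*(x,e)$ is closed, it is convex. □

**Proof of Theorem 5.1.** In view of Lemma 5.1 and Theorem 4.1, only (a)⇒(b) remains. Let $\mathcal V_0$ be the set of value functions of all finite environments, with no common bound on the prices. Put

$$\mathcal W:=\{y\mapsto v([y-\xi]^+):v\in\mathcal V_0,\ 0\le\xi<\infty\}.$$

For $W\in\mathcal W$ and $p\in\mathbb R$, Lemma 4.1(d) applied to a point mass shows that

$$U_{W,p}(x):=\min_{a\ge0}\big[c_0(x,a)+\alpha W(x+a)-pa\big] \tag{14}$$

belongs to $\mathcal V_0\subset\mathcal W$. By (a), the minimizers in (14) form an interval. Lemma 2.2 then shows that $c_0(x,\cdot)+\alpha W(x+\cdot)$ is convex, and that for given $x$ and $W$, every $a>0$ is a minimizer for some $p$.

Taking $x=0$, Lemma 2.3 applies with $\varphi=c_0(0,\cdot)/\alpha$. Let $\Gamma$ be the resulting function. By (2) with $\ell=\Gamma$, the function $\Gamma+W$ is convex on $(0,\infty)$ for all $W\in\mathcal W$.

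Firstly, it will be shown that $\Gamma$ can be taken to be a gauge. The family $\mathcal W$ contains functions which are constant on arbitrarily long intervals $[0,\xi]$, so $\Gamma$ is convex. If $W\in\mathcal W$ and $r>0$, then $W([\,\cdot-r]^+)\in\mathcal W$, and so $\Gamma(\cdot+r)+W$ is convex on $(0,\infty)$. By (2), $\Gamma(\cdot+r)-\Gamma$ is convex. Dividing by $r$ and letting $r\to0$ gives $\Gamma'''\ge0$ in the sense of distributions. Thus $\Gamma''$ is a nonnegative nondecreasing function. After subtracting an affine function, which does not affect (2), $\Gamma$ is a gauge.

Secondly, for each $W\in\mathcal W$ the function

$$\Phi_W(x,a):=c_0(x,a)+\Gamma(x)+\alpha W(x+a)$$

is convex on $(0,\infty)^2$. To see this, fix $x,a>0$, and choose $p$ such that $a$ is a minimizer in (14) at $x$. The convex function $U_{W,p}+\Gamma$ has a subgradient $\zeta$ at $x$. For all $x',a'>0$,

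$$\Phi_W(x',a')-pa'\ge U_{W,p}(x')+\Gamma(x')\ge\Phi_W(x,a)-pa+\zeta(x'-x).$$

Hence $\Phi_W$ has a supporting plane at every point.

Finally, consider an open segment in $(0,\infty)^2$. If $y=x+a$ is constant on it, then $c_\Gamma-\Phi_W$ is constant there, and $c_\Gamma$ is convex on the segment. Otherwise, parametrize the segment by $y\in I$, and let $\ell(y)$ be the value of $(c_0(x,a)+\Gamma(x))/\alpha$ along it. Then $\ell+W$ is convex on $I$ for every $W\in\mathcal W$. By (2), $c_\Gamma=\alpha(\ell-\Gamma)$ is convex on the segment. By continuity, $c_\Gamma$ is convex on $[0,\infty)^2$. □

**Proof of Theorem 5.2.** Write $k(a):=\sum_ik_i(a_i)$ and $\beta:=\sqrt\alpha$. The implication (d)⇒(a) is immediate.

*(c)⇒(d).* Take the gauge

$$\Gamma(x):=\frac{1-\beta}{\alpha}\sum_i\kappa_ix_i^2. \tag{15}$$

Expanding the squares gives

$$c_\Gamma(x,a)=\Big[h(x)+\eta\sum_i\kappa_ix_i^2\Big]+\sum_i\big[k_i(a_i)-\kappa_ia_i^2\big]+\sum_i\frac{\kappa_i}{\beta}\big((1-\beta)x_i-\beta a_i\big)^2 .$$

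All three terms are convex. As a function of $a$, $c_\Gamma$ differs by an affine function from $\beta k(a)+(1-\beta)\sum_i[k_i(a_i)-\kappa_ia_i^2]$, which is strictly convex. Lemma 5.1(b) and Theorem 4.1 give (d).

*(a)⇒(b).* Continuity follows from Lemmas 2.1 and 4.1. Fix $p$, and let $M$ be the compact set of minimizers of $k(a)-p\cdot a$. Choose $\Delta$ supported on demands which dominate every point of $M$. From the state $0$, every action in $M$ leads back to $0$, where the value function is smallest. So all actions in $M$ are optimal at $0$, and $M$ is a singleton. By Lemma 2.2, each $k_i$ is strictly convex.

*(b)⇒(c).* The idea is to show that every constant path in the interior is optimal for some price and some deterministic demand. Fix $x,a\in(0,\infty)^d$.

*Step 1. In every model $(p,\Delta)$ the optimal action at $x$ is unique.*

Let $f$ be a continuous optimal policy, let $b$ be any optimal action at $x$, and put $y=x+b$. For small $t\neq0$, put $x'=x+t\mathbf 1_i$ and $y'=x'+f(x')$.

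Suppose that $t>0$ and $y_i'<y_i$. Then both levels $y$ and $y'$ can be reached from both $x$ and $x'$. Adding the two optimality inequalities gives

$$k_i(y_i-x_i)+k_i(y_i'-x_i')\le k_i(y_i'-x_i)+k_i(y_i-x_i').$$

The arguments on the right lie strictly between those on the left and have the same sum. This contradicts strict convexity. Thus $y_i'\ge y_i$ for $t>0$, and in the same way $y_i'\le y_i$ for $t<0$. Letting $t\to0$ yields $b_i=f_i(x)$. Denote the unique optimal action at $x$ by $b(p,\Delta)$.

*Step 2. There is $L>0$ such that, for all $i$, $p$ and $\Delta$,*

$$p_i=-L\ \Rightarrow\ b_i(p,\Delta)<a_i,\qquad p_i=L\ \Rightarrow\ b_i(p,\Delta)>a_i. \tag{16}$$

Let $v$ be the value function and $b=b(p,\Delta)$. If $p_i\le0$ and $b_i\ge a_i$, compare $b$ with $b-b_i\mathbf 1_i$. Since $v$ is nondecreasing, $k_i(b_i)-p_ib_i\le k_i(0)$. Hence $-p_i\le k_i(0)/a_i$, and the first implication holds for large $L$.

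Now let $p_i\ge0$. Put $N:=x_i+a_i+1$ and $R:=(H_{i,N}+k_i(0))/(1-\alpha)$. It is claimed that

$$v(z+t\mathbf 1_i)-v(z)\le p_it+R\qquad\text{if }z\in X,\ t\ge0,\ z_i+t\le N. \tag{17}$$

This holds for $v^0=0$. Assume it for $v^n$. Let $b'$ attain $v^{n+1}(z)$, put $r:=\min\{b_i',t\}$, and use the action $b'-r\mathbf 1_i$ at $z+t\mathbf 1_i$. By convexity and nonnegativity, $k_i(b_i'-r)\le k_i(b_i')+k_i(0)$.

If $r=t$, the two successor states coincide. If $r<t$, they differ only in coordinate $i$, by at most $t-r$, and that coordinate is at most $N$ in both. In either case,

$$v^{n+1}(z+t\mathbf 1_i)-v^{n+1}(z)\le H_{i,N}+k_i(0)+p_ir+\alpha\big(p_i(t-r)+R\big)\le p_it+R.$$

Letting $n\to\infty$ proves (17).

If $b_i\le a_i$, compare $b$ with $b+\mathbf 1_i$ at $x$. By (17),

$$0\le k_i(b_i+1)-k_i(b_i)-p_i+\alpha(p_i+R).$$

Thus $(1-\alpha)p_i\le\max_{[0,a_i+1]}k_i+\alpha R$. This bound depends neither on $\Delta$ nor on the other coordinates of $p$, and (16) follows.

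*Step 3. For some constant price, and the constant demand $\xi_t=a$, it is optimal from $x$ to use $a$ forever.*

Consider the environment $E=[-L,L]^d\times\mathcal P([0,\infty)^d)$ in which the state $(p,\mu)$ never changes, the price is $p$, and the demands are i.i.d. with law $\mu$. It is Feller. By Lemmas 2.1 and 4.1, the set of optimal actions at $x$ has a closed graph as a multifunction of $(p,\mu)$. By the same lemmas and Step 1, $b(\cdot,\Delta)$ is continuous on $[-L,L]^d$.

The Poincaré–Miranda Theorem [9] states that a continuous map from $[-L,L]^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component is nonpositive on the face $p_i=-L$ and nonnegative on the face $p_i=L$. By (16), for every $\Delta$ there is therefore $p\in[-L,L]^d$ with $b(p,\Delta)=a$.

Take densities $\Delta_n$ converging weakly to the point mass at $a$, and a convergent subsequence of the corresponding prices. At the limiting price, $a$ is an optimal action at $x$ under the demand $\xi_t=a$. The next state is again $x$, which proves the assertion.

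*Step 4. The curvature bound.*

Fix $u\in\mathbb R^d$ and $n\ge2$. Put $u^{(t)}:=\alpha^{-t/2}u$ for $1\le t\le n$, and $u^{(t)}:=0$ otherwise. For small $|\tau|$, the states $x+\tau u^{(t)}$ and the actions $a+\tau(u^{(t+1)}-u^{(t)})$ form an admissible path from $x$ in the model of Step 3. Its cost is at least that of the constant path.

Add the inequalities for $\tau$ and $-\tau$. The price cancels. Writing $h^{[2]}(x;u):=h(x+u)+h(x-u)-2h(x)$, and similarly for $k$, one obtains

$$\sum_{t=0}^n\alpha^t\Big[h^{[2]}\big(x;\tau u^{(t)}\big)+k^{[2]}\big(a;\tau(u^{(t+1)}-u^{(t)})\big)\Big]\ge0. \tag{18}$$

Since $x$ and $a$ were arbitrary, (18) holds whenever all its arguments have positive coordinates. Consequently it also holds for the mollifications

$$\tilde h(x):=\int h(x+z)\varrho(z)\,dz,\qquad\tilde k_i(a_i):=\int k_i(a_i+z)\varrho_i(z)\,dz,$$

where $\varrho$ and $\varrho_i$ are any smooth probability densities with compact support in $(0,\infty)^d$ and $(0,\infty)$, respectively. Dividing by $\tau^2$ and letting $\tau\to0$ gives

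$$n\,u^{\top}\nabla^2\tilde h(x)\,u+\big(\alpha^{-1}+(n-1)\eta+1\big)\sum_i\tilde k_i''(a_i)u_i^2\ge0.$$

Now divide by $n$ and let $n\to\infty$:

$$u^{\top}\nabla^2\tilde h(x)\,u+\eta\sum_i\tilde k_i''(a_i)u_i^2\ge0. \tag{19}$$

For each $i$, the infimum of $\tilde k_i''(a_i)$ over $a_i>0$ and $\varrho_i$ equals $2\kappa_i$. Indeed, it is at least $2\kappa_i$, and if it were $2\kappa>2\kappa_i$, then $k_i(a_i)-\kappa a_i^2$ would be convex, as a limit of convex functions.

The pairs $(a_i,\varrho_i)$ in (19) can be chosen independently of each other and of $(x,\varrho)$. Hence $\tilde h(x)+\eta\sum_i\kappa_ix_i^2$ is convex on $(0,\infty)^d$. Shrinking the support of $\varrho$ to the origin and using continuity gives (11). □

**Proof of Corollary 5.1.** Part (a) follows from (11), since $\eta\to0$ as $\alpha\to1$.

For (b), drop the index $i$. Let $a,a'$ be the optimal actions at $x<x'$, and put $y=x+a$ and $y'=x'+a'$. The exchange argument in Step 1 gives $y\le y'$, which is the lower bound.

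Let $W(y):=\int v_{e'}([y-\xi]^+)\,q(d\xi,dp,de'|e)$. By (5) and (13), $W+\Gamma$ is convex for the gauge (15). Suppose that $a'>a$, since otherwise the upper bound is clear. The one-sided first order conditions at $a$ and $a'$ give

$$k'_-(a')-k'_+(a)\le\alpha\big(W'_+(y)-W'_-(y')\big)\le2\kappa(1-\beta)(y'-y).$$

The left side is positive and at least $2\kappa(a'-a)$. Hence $\kappa>0$ and $a'-a\le(1-\beta)(y'-y)$. This is equivalent to $a'-a\le(\beta^{-1}-1)(x'-x)$. □
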